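# Resource-Sharing Networks for Electric Vehicle Charging under Daily Demand Cycles: A Polymatroid Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a distribution grid that shares power among electric vehicles by maximizing a concave utility, with arrival rates that repeat every day. We determine when such a network settles into a daily routine that does not depend on its initial state. For any convex capacity set and any smooth utilities, this happens for all demands if and only if the capacity set is a polymatroid, up to a change of units at each station. On a polymatroid, the total effect of the initial state on all later vehicles is bounded by the initial backlog. On every other capacity set, a suitable periodic demand makes the fluid model iterate any prescribed map of a finite set, one step per day, and the stochastic model follows it for exponentially many days. Predicting long-run performance is PSPACE-hard already for proportional fairness on a fixed grid with two active stations. Under the linearized Distflow model, the predictable grids are those that branch only at the feeder. Under the AC model, two stations in series suffice to lose predictability.

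## I. Introduction

The load that electric vehicles (EVs) put on a distribution grid follows the clock. Cars are plugged in at work in the morning and at home in the evening. A planner who simulates a charging protocol for a few days and reports the last of them assumes that the network has one daily routine, which it reaches from any initial state. This paper determines for which grids that assumption is safe.

We work with the model of Aveklouris, Vlasiou and Zwart [1], who treat the grid as a *bandwidth-sharing network* [2], following a suggestion in [3]. EVs have random charging requirements and parking times. At each instant, power is allocated to maximize a sum of utilities subject to voltage constraints. For constant arrival rates, [1] shows under a mild condition that the fluid approximation has a unique invariant point, which solves a convex optimal-power-flow (OPF) problem. Convergence to that point is shown in [1], [4] for *monotone* networks, in which an extra EV never speeds up another one. The fluid limit is justified in [5]. The authors of [1] identify constant arrival rates as their most critical assumption. Their fluid equations allow time-varying rates, but their long-run results do not.

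One might expect the invariant point to be replaced by a unique periodic solution, computable from a multi-period OPF problem, at least for monotone networks. We show that neither convexity nor monotonicity is enough, and we find the exact condition.

If the capacity set is a rescaled polymatroid, the network forgets its initial state. This holds for arbitrary arrivals and along every sample path. On any other convex capacity set, and for every control rule in the class, periodic demand can make the network run an arbitrary finite-state machine. There can then be any number of long-run regimes, with periods of any number of days. In contrast with the convex program of [1], computing the long-run fraction of successful charges is PSPACE-hard.

Loss of memory under time-varying input was proved by Liu and Whitt [6] for a many-server fluid queue with exponential service. It can fail with deterministic service [7] or switching controls [8]. Recent work on EV charging proves convergence and optimality results for a single station with constant arrival rates [9], [10]. We know of no earlier characterization for resource-sharing networks.

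Monotonicity of proportional fairness on polymatroids, and on some larger classes of polytopes, is known [11]–[13]. Our positive result combines a property of this kind with the argument of Crandall and Tartar [14]. The main contribution is the converse. Its closest relatives are static results, which single out polymatroids or matroids by the sensitivity of optimal solutions [15] and by the absence of Braess's paradox [16]. Gamarnik and Katz [17] simulate counter machines by queueing networks whose routes and priorities are designed for the purpose. Here the network and the control are given, and only the demand is chosen. We store each bit together with its negation, a device that goes back to von Neumann [18].

Section II describes the model, and Section III states the dichotomy. Section IV classifies radial grids under two load flow models. Section V gives an explicit condition for multiple regimes with exponential distributions. All proofs are in the Appendix.

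## II. Model description

Vector inequalities hold coordinatewise, $e_i$ is the $i$th unit vector, and $y(A)=\sum_{i\in A}y_i$. Table I lists the main symbols.

**Table I: Basic notation**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\mathcal C$ | capacity set | $c$ | maximum charging rate |
| $z$ | uncharged EVs per station | $u_i$ | utility function |
| $p$ | power per EV | $\Lambda$ | power per station |
| $B$, $b$ | charging requirement | $D$, $d$ | parking time |
| $\nu$ | demand | $\zeta$ | initial state |
| $Y$ | energy received by an EV | $E_{ij}(n)$ | energy for the arrivals of day $n$ |

### A. Network and infrastructure

There are $I$ stations, each with unlimited parking. The feasible power vectors form the *capacity set* $\mathcal C\subset\mathbb R_+^I$. It is compact and convex, and it contains a strictly positive vector. It is also down-closed: $0\le\Lambda'\le\Lambda\in\mathcal C$ implies $\Lambda'\in\mathcal C$. The *restriction* of $\mathcal C$ to a set of stations is obtained by giving the other stations no power.

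**Definition 1.** $\mathcal C$ is a *scaled polymatroid* if there are weights $\kappa_i>0$ and a nondecreasing submodular set function $f$ with $f(\emptyset)=0$ such that
$$\mathcal C=\Big\{\Lambda\ge0:\ \sum_{i\in A}\kappa_i\Lambda_i\le f(A)\ \text{ for all sets } A \text{ of stations}\Big\}.$$

This class contains every simplex $\{\Lambda\ge0:a\cdot\Lambda\le1\}$. It is closed under products, restrictions and intersections with boxes [19].

### B. Stochastic model for EVs

An EV is described by its *mark* $(i,s,b,d)$: its station, arrival time, charging requirement and parking time. It leaves at time $s+d$, fully charged or not. A *demand* is a measure $\nu$ on marks with $s\ge0$ that is finite on bounded time intervals. An *initial state* is a finite measure $\zeta$ on marks with $s=0$ such that $\int b\,d\zeta<\infty$.

A *periodic demand* has finitely many types. EVs of type $j$ arrive at station $i$ at a bounded rate $\lambda_{ij}(s)$ of period 1, which we call a day. Their pair $(B_j,D_j)$ has an arbitrary law on $(0,\infty)^2$ with $\mathbb E[D_j]$ and $\mathbb E[B_jD_j]$ finite. In the *fluid model*, $\nu$ is the resulting intensity measure.

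In the *stochastic model at scale $\ell$*, arrivals are Poisson with rates $\ell\lambda_{ij}$ and the capacity set is $\ell\mathcal C$. Equivalently, the capacity set is $\mathcal C$ and $\nu$ gives mass $1/\ell$ to each Poisson point.

### C. Charging control rule

Each $u_i$ is twice continuously differentiable on $(0,\infty)$, with $u_i'>0$, $u_i''<0$ and $u_i'(0+)=\infty$. The choice $u_i=\log$ is proportional fairness. Fix $c\in(0,\infty)$. When the masses of uncharged EVs are $z$, each such EV at station $i$ receives power $p_i(z)$, where $p(z)$ solves
$$\max\ \sum_{i:z_i>0} z_iu_i(p_i)\quad\text{subject to}\quad (z_ip_i)_i\in\mathcal C,\quad 0\le p_i\le c. \tag{1}$$
Put $\Lambda_i(z)=z_ip_i(z)$. If $z_i=0$, the value of $p_i(z)$ is immaterial, and we set it to $c$.

The function $p$ is positive, and it is continuous among vectors with a given support. For $z>0$, a feasible $p$ is optimal if and only if $\mathcal C$ has an outer normal $q\ge0$ at $(z_ip_i)_i$, possibly zero, with
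$$q_i\le u_i'(p_i),\quad\text{and equality whenever } p_i<c. \tag{2}$$

### D. State descriptor

**Definition 2.** A *solution* for $(\zeta,\nu)$ is a measurable function $z(\cdot)$ such that, for all $i$ and $t\ge0$,
$$z_i(t)=(\zeta+\nu)\{(i,s,b,d):\ s\le t<s+d,\ S_i(s,t)<b\},\qquad S_i(s,t)=\int_s^tp_i(z(r))\,dr. \tag{3}$$

This covers both the fluid equations of [1] and the sample paths of the stochastic model. An EV receives the energy $Y=\min\{b,S_i(s,s+d)\}$. For a periodic demand, $E_{ij}(n)$ is the total energy received by the type-$j$ EVs that arrive at station $i$ on day $n$, that is, during $[n,n+1)$.

### E. Load flow models

A radial grid is a tree with a feeder of voltage 1 at the root and a station at every other node. The line into node $k$ has resistance $R_k>0$ and reactance $X_k\ge0$. Voltages must stay at or above $\underline v\in(0,1)$.

In the *linearized Distflow model*, the constraints are
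$$\sum_l\bar R_{kl}\Lambda_l\le(1-\underline v^2)/2\quad\text{for all }k,$$
where $\bar R_{kl}$ is the resistance shared by the paths from the feeder to $k$ and to $l$.

In the *AC model* of [1], a node $k$ with parent $k'$ satisfies $V_k(V_{k'}-V_k)=R_kP_k+X_kQ_k$. Here $P_k$ is the load plus the active losses in the subtree rooted at $k$, and $Q_k$ is the reactive loss in that subtree. The active and reactive losses on the line into $k$ are $R_k$ and $X_k$ times $(V_{k'}-V_k)^2/(R_k^2+X_k^2)$.

## III. Long-run behavior of the fluid approximation

We begin with the networks that forget their initial state.

**Theorem 1 (Polymatroids forget).** *Let $\mathcal C$ be a scaled polymatroid.*

*(i) For any demand $\nu$, solutions with initial states $\zeta$ and $\tilde\zeta$ satisfy*
$$\int\kappa_i|Y-\tilde Y|\,d\nu\le\int\kappa_i\,b\,d(\zeta+\tilde\zeta).$$

*(ii) For any periodic demand, the fluid model has a solution $z^*$ of period 1, with constant daily energies $E^*_{ij}$. Every solution satisfies $\sum_n|E_{ij}(n)-E^*_{ij}|<\infty$.*

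*(iii) Suppose also that each station $i$ has a type $j$ with $\inf_s\lambda_{ij}(s)>0$ and $\mathbb P(B_j\ge cD_j)>0$. Then every solution satisfies $z(t)-z^*(t)\to0$.*

Part (i) makes no probabilistic assumption, so it holds for each sample path of the stochastic model. Our main theorem describes all other networks. The capacity set, the utilities and $c$ are fixed and arbitrary.

**Theorem 2 (All other networks compute).** *Suppose that $\mathcal C$ is not a scaled polymatroid. Let $\phi$ be any map of $\{-1,1\}^N$ into itself. Then there are a periodic demand with smooth rates and densities, initial states $\zeta_\xi$ for $\xi\in\{-1,1\}^N$, and constants $\delta,\gamma>0$ for which (i) and (ii) hold.*

*(i) The fluid model has a solution starting from $\zeta_\xi$. In every such solution, for all $n\ge0$ and $j\le N$, the type-$j$ EVs arriving on day $n$ all leave fully charged if $\phi^n(\xi)_j=1$. Otherwise they all leave at least $\delta$ short of their requirement.*

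*(ii) Start the stochastic model at scale $\ell$ from a Poisson population of intensity $\ell\zeta_\xi$. For large $\ell$, with probability at least $1-e^{-\gamma\ell}$, it behaves as in (i) on all days $n\le e^{\gamma\ell}$.*

*(iii) Suppose further that $\mathcal C$ is a rational polytope, $c$ is rational and $u_i=\log$. Take as input a periodic demand and an initial state, both with piecewise constant rational densities. It is PSPACE-hard to distinguish whether the long-run fraction of type-1 EVs that leave fully charged in the fluid model is 0 or 1.*

In (iii), the network is not part of the input. Combining Theorem 1 with the choices $\phi(\xi)=\xi$ and $\phi(\xi)=-\xi$ gives the characterization.

**Corollary 1.** *The following are equivalent.*

*(a) $\mathcal C$ is a scaled polymatroid.*

*(b) For every periodic demand, any two fluid solutions satisfy $E_{ij}(n)-\tilde E_{ij}(n)\to0$ for all $i,j$.*

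*(c) For every periodic demand and every fluid solution, all the sequences $E_{ij}(n)$ converge.*

The intuition is one of arbitrage. While a constraint $a\cdot\Lambda\le1$ binds, a unit of backlog at station $i$ can be cleared by withholding $a_i/a_l$ units from station $l$. Each normal of $\mathcal C$ thus sets exchange rates between stations. On a scaled polymatroid all rates come from the single price list $\kappa$, and the value of a backlog never grows.

On any other set, either the rates are inconsistent, or some edge of $\mathcal C$ turns one backlog into two. A time-varying demand moves the operating point along the boundary and can therefore trade a backlog around a cycle at a profit. The proof uses this cycle as an amplifier, deadlines as thresholds, and partly charged batteries as memory.

## IV. Case study: radial grids

We now apply the dichotomy to the voltage constraints of Section II-E.

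**Proposition 1.** *(i) Under the linearized Distflow model, $\mathcal C$ is a scaled polymatroid if and only if no node other than the feeder has two or more children.*

*(ii) Under the AC model with $\underline v\ge0.9$, $\mathcal C$ is a scaled polymatroid if and only if every station is adjacent to the feeder.*

*In all remaining cases, Theorem 2 applies to the restriction of $\mathcal C$ to two stations.*

The two load flow models therefore differ qualitatively. On a line with at least two stations, the linearized model always predicts unique long-run daily energies, and the AC model does not.

Power limits at individual stations preserve the positive cases. A tree with only line capacity limits also has a polymatroid capacity set [20]. The loss of predictability on trees is thus caused by the voltage constraints.

## V. Explicit results for a Markovian model with one branching

The demand in Theorem 2 has many types with nearly deterministic marks. Multiple regimes also occur with two types and exponential distributions.

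Let stations 1 and 2 be children of a node at resistance $r_0>0$ from the feeder, and let their own lines have resistances $r_1$ and $r_2$. Leave the other stations empty. In suitable units, the linearized Distflow constraints are
$$(r_0+r_1)\Lambda_1+r_0\Lambda_2\le1,\qquad r_0\Lambda_1+(r_0+r_2)\Lambda_2\le1. \tag{4}$$
Take $u_i=\log$ and two types, with $B_j$ and $D_j$ independent and exponential with means $\bar B_j$ and $\bar D$. The fluid model becomes
$$\dot z_{ij}=\lambda_{ij}(t)-z_{ij}\,p_i(Z)/\bar B_j-z_{ij}/\bar D,\qquad Z_i=z_{i1}+z_{i2}. \tag{5}$$

**Proposition 2.** *Let*
$$0<T<\bar D\,\log\big[(1+r_1/r_0)(1+r_2/r_0)\big].$$
*Then there are means $\bar B_j$ and positive $T$-periodic arrival rates for which (5) has two $T$-periodic solutions, each attracting a nonempty open set of initial states. One of them delivers strictly less energy than the other to both types at both stations.*

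For example, if $r_1=r_2=4r_0$, a mean parking time of eight hours is enough for a single demand cycle per day. Any mean parking time is enough if several cycles per day are allowed. The proof also shows that this network is monotone, so the convergence results of [1], [4] do not extend to periodic arrival rates.

## VI. Concluding remarks

Whether a utility-maximizing network is predictable under all periodic demands depends only on the shape of its capacity set. No choice of utilities or weights changes the answer. The theorems use nothing specific to electricity, so they apply equally to data networks with rate limits and impatient users.

The negative results are worst-case statements. The demands are constructed, and the shortfall $\delta$ may be small. We have not determined how large the effect is for measured demand profiles, or whether all of Theorem 2 holds with exponential distributions. Another open question is which controls that use the remaining charging requirements restore predictability on every convex capacity set.

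## Appendix: Proofs

### Proof of Theorem 1

We need a variant of the known monotonicity of polymatroid allocations [11]–[13].

**Lemma 1.** *If $z\le\tilde z$, then $p(z)\ge p(\tilde z)$ and $\kappa\cdot\Lambda(z)\le\kappa\cdot\Lambda(\tilde z)$.*

*Proof.* Put $y_l=\kappa_l\Lambda_l(z)$ and $g_l=u_l'(p_l(z))/\kappa_l$. Call $A$ *tight* if $y(A)=f(A)$. Tight sets are closed under unions and intersections.

If $p_i<c$, then by optimality $i$ lies in a tight set. Let $A_i$ be the smallest one. For $l\in A_i$ with $z_l>0$, a little of $y_l$ can be moved to $y_i$, so $g_l\ge g_i$. For $\theta\ge0$, let $A(\theta)$ be the union of the $A_i$ with $p_i<c$ and $g_i>\theta$. This set is tight, and its members with $z_l>0$ have $g_l>\theta$. Every nonmember has $p_l=c$ or $g_l\le\theta$. Tildes denote the same objects for $\tilde z$.

Suppose $p_i<\tilde p_i$. Take $\theta=\tilde g_i$, $A=A(\theta)$ and $\tilde A=\tilde A(\theta)$. Then $i\in A\setminus\tilde A$. Every $l\in A\setminus\tilde A$ with $z_l>0$ has $p_l\le\tilde p_l$, so $y(A\setminus\tilde A)<\tilde y(A\setminus\tilde A)$. This contradicts
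$$y(A\setminus\tilde A)\ge f(A)-f(A\cap\tilde A)\ge f(A\cup\tilde A)-f(\tilde A)\ge\tilde y(A\setminus\tilde A).$$

For the second claim, take $\tilde A=\tilde A(0)$. Then $y(\tilde A)\le f(\tilde A)=\tilde y(\tilde A)$, and $y_l\le\kappa_l\tilde z_lc=\tilde y_l$ for $l\notin\tilde A$. ∎

*Part (i).* Let $r(t)$ and $\tilde r(t)$ be the unmet requirement of an EV in the two solutions. They equal $b$ before arrival and are constant after departure. An initial EV of one solution is given requirement 0 in the other. Put
$$\Phi(t)=\int\kappa_i\,(r(t)-\tilde r(t))^+\,d(\nu+\zeta+\tilde\zeta).$$

At time $t$, let $U$, $\tilde U$ and $G$ be the sets of parked EVs with $r>0$, with $\tilde r>0$, and with $r>\tilde r$, respectively. Then $U\setminus\tilde U\subseteq G\subseteq U$. Hence $X=U\cap\tilde U$ is the disjoint union of $G\cap\tilde U$ and $U\setminus G$.

For sets $A\subseteq A'$ of EVs, let $J(A\mid A')$ be the $\kappa$-weighted power that $A$ receives when the uncharged EVs are those in $A'$. Lemma 1 gives
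$$J(G\cap\tilde U\mid\tilde U)\le J(X\mid X)-J(U\setminus G\mid X)\le J(U\mid U)-J(U\setminus G\mid U)=J(G\mid U).$$
By Fubini's theorem, $\Phi$ is absolutely continuous, and $\Phi'$ equals the first term of this chain minus the last. So $\Phi(t)\le\Phi(0)=\int\kappa_ib\,d\zeta$. Letting $t\to\infty$, Fatou's lemma gives $\int\kappa_i(\tilde Y-Y)^+d\nu\le\int\kappa_ib\,d\zeta$. Exchange the two solutions and add.

*Part (ii).* On functions of period 1, define
$$(\Psi z)_i(t)=\sum_j\int_{-\infty}^t\lambda_{ij}(s)\,\mathbb P\big(B_j>S_i(s,t),\,D_j>t-s\big)\,ds.$$
This map is bounded, and it is order preserving by Lemma 1. So $z^k=\Psi^k0$ increases to a limit $z^*$. For each $t$, the support of $z^k(t)$ is eventually that of $z^*(t)$, and hence $p(z^k(t))\downarrow p(z^*(t))$. Monotone convergence gives $\Psi z^*=z^*$. The EVs uncharged at time 0 form an initial state, by the moment assumptions. Now apply (i).

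*Part (iii).* The same iteration on $[0,\infty)$ gives a solution $z^\circ$ from the empty state. Compare it with any solution $z$. Since $\Phi(0)=0$, we get $z^\circ\le z$, and so $p(z^\circ)\ge p(z)$.

An EV with $b\ge cd$ has $Y^\circ-Y=\int_s^{s+d}[p_i(z^\circ)-p_i(z)]\,dt$. From time 1 on, the parked mass of such EVs at each station is bounded away from zero. By (i) and Fubini's theorem, $p(z^\circ)-p(z)$ is integrable on $[0,\infty)$. This applies also to $z^*$, so $p(z)-p(z^*)$ is integrable. Moreover, $z^*$ stays in a compact subset of $(0,\infty)^I$, so $p_i(z^*)\ge\rho$ for some $\rho>0$.

Given $\varepsilon>0$, choose $t_0$ with $\int_{t_0}^\infty|p(z)-p(z^*)|\,dt\le\varepsilon$. Suppose an EV arriving after $t_0$ is uncharged at time $t$ in just one of the two solutions. Then $|S_i^*(s,t)-b|\le\varepsilon$. For given $b$, this confines $s$ to an interval of length $2\varepsilon/\rho$. The parked mass of earlier EVs tends to 0. Hence $\limsup_t|z(t)-z^*(t)|=O(\varepsilon)$. ∎

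### Proof of Theorem 2

Steps 1–3 construct an amplifier. Steps 4 and 5 use it to evaluate $\phi$ with a demand that has finitely many atoms per day. Step 6 smooths this demand.

#### Step 1: Cohorts and programs

A *cohort* is a positive mass of EVs that share one mark. We shall design a daily timetable of cohorts, together with a prescribed *nominal* population $\bar z(t)$. For the actual solution $z$, put
$$\sigma(t)=\int_0^t[p(z(r))-p(\bar z(r))]\,dr.$$
The *lead* of an uncharged cohort is its nominal remaining requirement minus its actual one. The lead is zero on arrival, and at station $i$ it changes by the increments of $\sigma_i$. The leads of initial cohorts can be chosen freely. The *surplus* of a cohort is its mass times its lead.

We use four operations:

- *Admit* a new cohort.
- *Drop* a cohort, by letting its parking time expire.
- *Split* a cohort into parts with the same lead. This means that it was admitted as several cohorts in the first place.
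- *Complete* a cohort, by letting it become fully charged.

The first three do not change $\sigma$. For the fourth, let the cohort have station $i$, mass $m$ and lead $x$. Suppose it is nominally full at time $t_0$, and the other uncharged EVs form a constant population $z>0$ around that time. It actually finishes at $t_0-x/p_i(z+me_i)$. So $\sigma$ changes by $x\,v(z,m,i)$, where
$$v(z,m,i)=\frac{p(z)-p(z+me_i)}{p_i(z+me_i)}. \tag{6}$$

A *program* is a finite sequence of these operations. It acts linearly on the leads through (6). Step 4 turns programs into timetables.

#### Step 2: Moving surplus between stations

A *configuration* consists of a boundary point $\Lambda^*>0$ of $\mathcal C$, a unit outer normal $a\ge0$ with support $\mathcal S$, and a subspace $\mathcal T\subset\mathbb R^{\mathcal S}$. We allow two kinds.

- **(A)** The boundary has a second-order Taylor expansion at $\Lambda^*$, and $\mathcal T=\{t\in\mathbb R^{\mathcal S}:a\cdot t=0\}$.
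- **(B)** $\mathcal C$ is a polytope, and $\Lambda^*$ is in the relative interior of an edge not parallel to an axis. The space $\mathcal T$ is the direction of the edge, and $a$ is in the relative interior of its normal cone.

In kind (B), $\mathcal S$ contains all stations, since $a_l=0$ would imply $e_l\in\mathcal T$. By Alexandrov's theorem [21], the boundary of a convex body has a second-order expansion almost everywhere. So points of kind (A) are dense among the positive boundary points.

**Lemma 2.** *For each configuration there are a population $z>0$, a positive diagonal matrix $H$, and a symmetric matrix $\Gamma$ on $\mathbb R^{\mathcal S}$ with range $\mathcal T$ and $0\preceq\Gamma\preceq H^{-1}$, with the following property. Put $P=\mathrm{Id}-\Gamma H$. For $i\in\mathcal S$, as $m\downarrow0$,*
$$z_l\,v_l(z,m,i)=mP_{li}+o(m)\quad(l\in\mathcal S),\qquad v_l(z,m,i)=0\quad(l\notin\mathcal S).$$

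*Proof.* Take $\theta$ so large that $u_l'(p_l)=\theta a_l$ has a solution $p_l<c$ for each $l\in\mathcal S$. Put $p_l=c$ for $l\notin\mathcal S$, and $z_l=\Lambda_l^*/p_l$ for all $l$. By (2), $p(z)=p$. Let $H_{ll}=-u_l''(p_l)/z_l$.

Let $z'=z+me_i$, and let $q$ be a normal as in (2) for $z'$. As $m\downarrow0$, $q$ stays bounded. Its limit points are normals at $\Lambda^*$ that agree with $\theta a$ on $\mathcal S$, so $q\to\theta a$. For small $m$, this forces $p_l(z')=c$ for $l\notin\mathcal S$. In kind (B), it also forces $\Lambda(z')$ to lie on the edge.

Thus $\Lambda(z')$ maximizes the utility on a surface $\Lambda^*+t-\psi(t)a$, with $t\in\mathcal T$ small. Here $\psi(t)=\frac12t^\top Qt+o(|t|^2)$ with $Q\succeq0$, and $\psi=0$ in kind (B). On this surface, the utility minus its value at $t=0$ is
$$m\,p_i\,(He_i)\cdot t-\tfrac12t^\top(H+\theta Q)t+o(m^2+|t|^2).$$

Define $\Gamma y$ as the maximizer of $2y\cdot t-t^\top(H+\theta Q)t$ over $t\in\mathcal T$. Then $\Gamma$ is symmetric with range $\mathcal T$. The maximum value is $y^\top\Gamma y$, and it lies between $0$ and $y^\top H^{-1}y$.

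The optimal $t$ tends to 0 by continuity. Comparison with $t=0$ shows that it is $O(m)$. Comparison with $mp_i\Gamma He_i$ then shows that it equals this vector up to $o(m)$. Therefore
$$z_l\big(p_l(z)-p_l(z')\big)=\Lambda_l(z)-\Lambda_l(z')+mp_i(z')\mathbf 1_{\{l=i\}}=mp_iP_{li}+o(m).\qquad∎$$

For the inner product $x^\top Hy$, the matrix $P$ is self-adjoint with spectrum in $[0,1]$. Also, $P\chi=\chi$ if and only if $H\chi\perp\mathcal T$. Since $a^\top P=a^\top$, no column of $P$ vanishes. Positive semidefiniteness then gives
$$P_{ii}>0\quad\text{for all } i\in\mathcal S. \tag{7}$$

Only finitely many configurations will be used. Fix $m_0>0$ such that every coordinate of their populations is at least $2m_0$. A *cell* is a cohort of mass $m_0$.

**Lemma 3.** *Take a configuration and a set $\mathcal L\subseteq\mathcal S$ with $\mathbb R^{\mathcal S}=\mathcal T\oplus\mathbb R^{\mathcal L}$. Let $\Pi$ be the projection onto $\mathbb R^{\mathcal L}$ along $\mathcal T$. Suppose that the cohorts present are cells, at most one per station, with surplus vector $\omega^0$ on $\mathcal S$.*

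*For each $\varepsilon_0>0$, there is a program, independent of $\omega^0$, that replaces the cells in $\mathcal S$ by one cell at each station of $\mathcal L$. Their surplus vector is within $\varepsilon_0|\omega^0|$ of $\Pi\omega^0$. Cells outside $\mathcal S$ keep their leads.*

*Proof.* Admit an output cell at each station of $\mathcal L$. Admit further cohorts to reach the population $z$ of Lemma 2. Call all cohorts in $\mathcal S$ other than the output cells *mobile*. Let $\pi$ be the diagonal matrix of the mobile fractions of the populations. Its entries are less than 1 exactly on $\mathcal L$.

A *sweep* splits off a fraction $\varepsilon$ of every mobile cohort. For each piece in turn, it admits a mobile cohort with the same mass and station, and then completes the piece. The population after each completion is exactly $z$. For small $\varepsilon$, leads outside $\mathcal S$ do not change.

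Let $\omega$ and $\chi$ be the vectors of total and of mobile surplus on $\mathcal S$, and let $X$ be the largest absolute lead there. By Lemma 2, a sweep changes each lead by $O(\varepsilon X)$. It removes the surplus $\varepsilon\chi$ and distributes $\varepsilon P\chi$, each up to $o(\varepsilon)X$. Within a station, the distributed surplus is shared in proportion to mass. So
$$\chi\mapsto\chi+\varepsilon(\pi P-\mathrm{Id})\chi+o(\varepsilon)X,\qquad \omega\mapsto\omega-\varepsilon\Gamma H\chi+o(\varepsilon)X.$$
Over $\lfloor t^*/\varepsilon\rfloor$ sweeps with $t^*$ fixed, $X$ stays $O(|\omega^0|)$. As $\varepsilon\to0$, the result converges to the solution at time $t^*$ of
$$\dot\chi=(\pi P-\mathrm{Id})\chi,\qquad\dot\omega=-\Gamma H\chi,\qquad\chi(0)=\omega(0)=\omega^0.$$

Both $\pi$ and $P$ are self-adjoint for $x^\top Hy$, with spectrum in $[0,1]$. If $\pi P$ preserves the norm of $\chi$, then $P\chi=\chi$ and $\pi\chi=\chi$. Then $H\chi$ is orthogonal to both $\mathcal T$ and $\mathbb R^{\mathcal L}$, so $\chi=0$. Hence $\pi P$ has norm less than 1, and $\chi(t^*)\to0$ as $t^*\to\infty$.

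Since $\dot\omega\in\mathcal T$, the output surplus satisfies $\omega-\chi=\Pi(\omega-\chi)=\Pi\omega^0-\Pi\chi$. Take $t^*$ large and then $\varepsilon$ small. Finally, drop everything except the output cells and the original cells outside $\mathcal S$. ∎

#### Step 3: An amplifier

A program *from $i$ to $l$ with gain $g$* turns a single cell at $i$ with lead $x$ into a single cell at $l$ with lead $gx$.

**Lemma 4.** *Some restriction of $\mathcal C$ has the following properties.*

*(a) Every station lies in the support of a normal of kind (A). There is a program with positive gain from any station to any other.*

*(b) There is a program from some station to itself with gain $g>1$.*

*(c) There are two stations, say 1 and 2, such that the vectors $(v_1,v_2)(z,m,i)$, taken over all $z>0$, $m\le m_0$ and $i$, span $\mathbb R^2$.*

*Proof.* Join two stations if both lie in the support of a normal of kind (A). By density, $\mathcal C$ is the intersection of $\mathbb R_+^I$ with the supporting half-spaces at points of kind (A). So $\mathcal C$ is the product of its restrictions to the components of this graph. Some factor is not a scaled polymatroid. Passing to it, we may assume that the graph is connected and has at least two vertices.

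For kind (A) and $\mathcal L=\{l\}$, we have
$$\Pi\omega=(a\cdot\omega/a_l)\,e_l. \tag{8}$$
By Lemma 3, a step from $i$ to $l$ has gain arbitrarily close to $a_i/a_l$. So (a) follows from connectedness. If the product of these ratios along some closed walk differs from 1, then that walk or its reverse gives (b).

Otherwise there are $\kappa_i>0$ such that every normal of kind (A) is proportional to $\kappa$ on its support. Multiply power and surplus at station $i$ by $\kappa_i$. In these units,
$$\mathcal C=\{y\ge0:\ y(A)\le f(A)\text{ for all }A\},\qquad f(A)=\max_{y\in\mathcal C}y(A),$$
and (8) simply adds up the surpluses on $\mathcal S$.

We claim that this polytope has an edge parallel to no vector $e_i$ or $e_i-e_l$. This is a classical criterion [19], and we recall its proof. Suppose there is no such edge. Whether a vertex maximizes a linear function with distinct positive coefficients then depends only on the order of the coefficients. By continuity, a single vertex $y$ maximizes $y(A)$ for all sets in a given chain. For the chain $A\cap A'\subseteq A\cup A'$, this gives
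$$f(A)+f(A')\ge y(A)+y(A')=f(A\cap A')+f(A\cup A').$$
So $f$ would be submodular, a contradiction.

Restrict to the stations whose coordinates do not vanish identically on this edge, and then to the factor in which the edge moves. The new polytope has a connected graph, and its normals of kind (A) are still proportional to 0/1 vectors. The edge now gives a configuration of kind (B).

Let $t$ be the direction of the edge. Each station lies in a set $A$ whose constraint is tight along the edge, and $t(A)=0$ for that set. If $t$ had only two nonzero coordinates, they would therefore be opposite, which is excluded. So $t$ has at least three.

For $t_i\neq0$, apply Lemma 3 with $\mathcal L$ the set of all stations other than $i$. Up to arbitrarily small errors, it turns a unit surplus at $i$ into the surplus $-t_l/t_i$ at each $l\ne i$. There are two cases.

- Suppose $|t_l|>|t_i|>0$ for some $i,l$. Keep only the cell at $l$, and carry it back to $i$ by (8). The gain is close to $-t_l/t_i$.
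- Otherwise, there are distinct $i,l,l'$ in the support of $t$ with $t_l=t_{l'}=\pm t_i$. Keep the cells at $l$ and $l'$. Carry the first to $l'$ along a shortest path in the graph. No support used before the last step contains $l'$, so the second cell is unaffected until then. The last step adds the two surpluses. Carry the sum back to $i$. The gain is close to $2$ or $-2$.

In both cases the gain exceeds 1 in absolute value. Running the program twice gives (b).

For (c), note that the vectors $v(z,m,i)$ with $m\le m_0$ span the same space as the differences $p(z)-p(z')$ with $z,z'>0$. It suffices to show that this space has dimension at least 2. If it does not, the values of $p$ on $(0,\infty)^I$ lie on a line. They equal $(c,\dots,c)$ for small $z$, and they tend to 0 as all $z_l\to\infty$. So all coordinates of $p(z)$ are equal for every $z>0$.

Apply this to the populations in the proof of Lemma 2, for all large $\theta$. Every normal of kind (A) then has full support and is proportional to $(u_l'(\rho))_l$ for all small $\rho$. So these normals coincide, and $\mathcal C$ is a simplex. A simplex has neither inconsistent ratios nor an edge direction with three nonzero coordinates. This contradiction proves (c). ∎

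From now on we use only the stations of this restriction and leave the others empty.

#### Step 4: Timetables and probes

Fix the programs of Lemma 4. Fix two triples $(z^r,m^r,i^r)$, $r=1,2$, with $m^r\le m_0$, whose vectors $w^r=(v_1,v_2)(z^r,m^r,i^r)$ are linearly independent. For $i=1,2$, fix a configuration of kind (A) whose support contains $i$.

Choose $m_1>0$ with $2m_1\le m_0$ and $2m_1\le\min_{r,l}z^r_l$. In each fixed program, add a reserve of mass $2m_1$ at every station. Since $p$ is continuous, the gains in Lemma 4 remain positive, and $g$ remains above 1, if $m_1$ is small.

The reserve will hold *memory cohorts*. Each has a small mass $\mu$, and their total mass is at most $m_1$. The rest of each prescribed population is made up of *fillers*, which are cohorts that are never completed.

To obtain a timetable, give each completion its own time slot of length $L$, and let it occur nominally at the midpoint. Admissions and drops take place in the interior of the outer quarters of the slots, except as stated in the proof of Lemma 5. Fillers of consecutive slots overlap in time, so each station always holds a filler of mass at least $m_1$. This prescribes the nominal population.

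A cohort that is to be completed requires exactly what it nominally receives up to its midpoint, and it stays parked until the last quarter of that slot. Every other cohort has $b>cd+1$ and is never full.

All populations lie in a compact subset of $(0,\infty)^I$ that does not depend on $L$ or $\phi$. On this set the rates are at least some $\rho>0$. Suppose the cohorts to be completed have absolute leads below $\rho L/4$. Then each finishes in the middle half of its own slot, and (6) is exact. These leads will be bounded by a constant independent of $L$ and $\phi$, so we fix $L$ large enough.

**Lemma 5.** *There is a constant $K$ with the following property. Let $i,r\in\{1,2\}$ and $\beta\in(0,1]$, and let $\mu$ be small. There are a vector $h\in\mathbb R^2$ with $|h|\le K\beta$ and two sequences of $O(\log(1/\mu))$ slots, the* active probe *and the* passive probe, *that act as follows on a memory cohort at station $i$ whose lead satisfies $\frac12\le|x|\le4$.*

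- *The active probe changes $(\sigma_1,\sigma_2)$ by $\operatorname{sgn}(x)(h+\beta w^r)$, and the passive probe by $\operatorname{sgn}(x)h$, each with an error of at most $K\mu$.*
- *During a probe, $\sigma$ stays within $K$ of its starting value.*
- *The memory cohort leaves fully charged if $x>0$, and at least $\frac14$ short if $x<0$.*

*Proof.* In the first slot, the memory cohort is nominally full at the midpoint $t_0$. The other EVs form the population $z$ of the configuration fixed for $i$. Put $\Delta=p(z)-p(z+\mu e_i)$. By Lemma 2 and (7), $|\Delta|=O(\mu)$, and $\Delta_i$ is at least a positive constant times $\mu$.

Let $0<\tau\le1/(4c)$. At time $t_0-\tau$, replace a filler of mass $m_0$ at station $i$ by a cell. Let the parking time of the memory cohort expire at $t_0+\tau$.

If $x\ge\frac12$, the memory cohort is full before $t_0-\tau$. If $x\le-\frac12$, it charges until $t_0+\tau$ and leaves at least $\frac12-c\tau\ge\frac14$ short. So the cell acquires the lead $\operatorname{sgn}(x)\tau\Delta_i$ exactly. In this slot, $\sigma$ changes by $O(\mu)$.

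Carry the cell to the amplifier of Lemma 4(b), run the amplifier $k$ times, and carry the cell to station $i^r$. Its lead is now $\operatorname{sgn}(x)\tau\Delta_ig_0g^k$, where $g_0>0$ is a constant. Choose $k=O(\log(1/\mu))$ and then $\tau\le1/(4c)$ so that this equals $\operatorname{sgn}(x)\beta$.

Each of these programs changes $\sigma$ by a fixed vector times its input lead. The input leads grow geometrically up to $O(\beta)$. So the changes of $(\sigma_1,\sigma_2)$ add up to $\operatorname{sgn}(x)h$ with $|h|=O(\beta)$, and all intermediate changes of $\sigma$ are $O(\beta)$ too.

The passive probe now drops the cell. The active probe keeps a part of mass $m^r$ and completes it against the population $z^r$. This adds $\operatorname{sgn}(x)\beta w^r$. ∎

#### Step 5: Evaluating the map

Adjoin a constant bit $+1$. Write $\phi$ as a layered circuit in which each gate is the sign of a sum of three *literals*, that is, bits of the previous layer or their negatives. Such gates include AND, OR, NOT and copying. Arrange that the number of layers is even and that the first two layers only copy.

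A day consists of one *round* per layer. A round probes memory cohorts at one station $i\in\{1,2\}$ and creates new ones at the other station $i'$. The cohorts created in the last round are probed in the first round of the next day.

Each memory cohort represents a literal and is probed once. Call it *$\varepsilon$-correct* if its lead is within $\varepsilon$ of $y$ or of $3y$, where $y=\pm1$ is the value of its literal.

Write the unit vector of $i'$ in $\mathbb R^2$ as $\alpha_1w^1+\alpha_2w^2$, and fix a large integer $M$. A *group* for the literal $y$ has two probes for each $r$ with $\alpha_r\ne0$, both with $\beta=|\alpha_r|/M$:

- an active probe of a cohort representing $\operatorname{sgn}(\alpha_r)y$;
- a passive probe of a cohort representing the opposite literal.

Ignore the errors $K\mu$ for the moment. The vectors $h$ cancel, so a group adds $y/M$ to $\sigma_{i'}$ and nothing to $\sigma_i$. If $M$ is a large enough constant, then between the probes of a group $\sigma_i$ is within $\frac14$ of its value at the start of the group. Using $3M$ groups, we can add any sum of three literals to $\sigma_{i'}$.

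Each literal of the new layer is the sign of such a sum $\Sigma$. For each of these literals in turn, the round does the following.

1. It adds $-\Sigma$ to $\sigma_{i'}$.
2. It admits at $i'$ all the memory cohorts that the next round needs for this literal.
3. It adds $\Sigma$ to $\sigma_{i'}$.

The new cohorts then have lead $\Sigma$, and the leads of older memory cohorts are restored.

To account for the errors, let $N_1$ be the largest number of probes in a round. Choose $\mu$ small enough that $KN_1\mu\le\frac1{16}$ and $2N_1\mu\le m_1$. Suppose the cohorts to be probed are $\frac18$-correct at the start of a round. By induction over the probes, each is $(\frac18+\frac14+\frac1{16})$-correct when its probe starts. So its lead has the right sign and satisfies $\frac12\le|x|\le4$, and Lemma 5 applies. At the end of the round, the new cohorts are $\frac1{16}$-correct.

Memory leads stay bounded by a constant throughout. Every other completed cohort is present only within one probe, so its lead is bounded too. This justifies the choice of $L$.

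For $j\le N$, let type $j$ be one of the memory cohorts created in the first round to represent bit $j$. Give every other cohort of the day its own type. We have shown the following.

> $(\ast)$ If a day starts with $\frac18$-correct memory for $\xi$, it ends with $\frac1{16}$-correct memory for $\phi(\xi)$. If $\xi_j=1$, type $j$ is full at least $1/(2c)$ time units before it leaves. If $\xi_j=-1$, it leaves at least $\frac14$ short.

#### Step 6: Smoothing and conclusion

An *$(\eta,\eta')$-cloud* for a cohort is a measure on marks with the same station, whose $s$, $b$ and $d$ are each within $\eta$ of those of the cohort. Its total mass is within $\eta'$ of the mass of the cohort.

**Lemma 6.** *Let $z$ be the solution on $[0,T]$ for $N_2$ cohorts. Let $\tilde z$ be any solution obtained when each cohort is replaced by an $(\eta,\eta')$-cloud. Suppose both stay in a compact set on which the rates are at least $\rho$ and $p$ has modulus of continuity $\varpi$. Then*
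$$\int_0^T|p(z)-p(\tilde z)|_\infty\,dt\le(1+c/\rho)^{N_2}\big(K'N_2\eta+T\varpi(N_2\eta')\big),$$
*where $K'$ depends only on $c$ and $\rho$.*

*Proof.* Let $\Theta(t)$ be the integral up to time $t$. For cohort $k$ at station $i$, let $t_k$ be the first time at which $S_i(s_k,\cdot)$ or $\tilde S_i(s_k,\cdot)$ reaches $b_k-(1+c)\eta$. Between $s_k$ and $t_k$, no EV of the cohort or of its cloud is full. After $t_k+(\Theta(t_k)+2(1+c)\eta)/\rho$, all of them are full or gone.

Discard these transition intervals, and also the times within $2\eta$ of some $s_k$ or $s_k+d_k$. At all other times, $|z-\tilde z|_\infty\le N_2\eta'$. Hence
$$\Theta(t)\le K'N_2\eta+T\varpi(N_2\eta')+\frac c\rho\sum_{k:\,t_k<t}\Theta(t_k).$$
Induction over the ordered times $t_k$ gives the bound. ∎

Let $T$ be the length of the day in Step 5. Replace all cohorts, on all days, by $(\eta,\eta')$-clouds. For small $\eta$ and $\eta'$, the overlapping fillers and the bounded parked mass keep every solution in a fixed compact subset of $(0,\infty)^I$.

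Suppose that every memory EV is $\frac18$-correct at the start of a day. Within a cloud, the remaining requirements differ by at most $2(1+c)\eta$. Start the cohort timetable with the remaining requirement of one EV from each cloud, and apply Lemma 6 with $2(1+c)\eta$ in place of $\eta$.

By $(\ast)$, if $\eta$ and $\eta'$ are small enough, every new memory EV is $\frac18$-correct at the end of the day. Also, the EVs of type $j$ are all full if bit $j$ is $1$, and all at least $\frac18$ short otherwise. The required $\eta$ and $\eta'$ do not depend on the day, so the conclusion holds on all days by induction. Finally, divide all times and requirements by $T$. The day then has length 1, and $\delta=1/(8T)$.

*Part (i).* Use clouds with exact masses and smooth product densities, the same on every day. Let $\zeta_\xi$ consist of such clouds for the initial fillers and for memory cohorts whose leads equal their literals.

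It remains to show that a solution exists. Consider functions $S(0,\cdot)$ that start at 0 and have nondecreasing $c$-Lipschitz coordinates. They form a convex set that is compact for locally uniform convergence. Map such a function to $\int_0^\cdot p(z)$, where $z$ is the right side of (3). This map is continuous, because the requirements have densities and $z$ stays in a compact subset of $(0,\infty)^I$. The Schauder–Tychonoff theorem gives a fixed point.

*Part (ii).* In the stochastic model, the mass of each cloud is a Poisson variable divided by $\ell$. By Chernoff's bound, there is $\gamma>0$ such that it deviates from its mean by more than $\eta'$ with probability at most $2e^{-3\gamma\ell}$. A union bound over the clouds of the days $n\le e^{\gamma\ell}$ proves (ii).

*Part (iii).* Take a polynomial-space Turing machine and an input. Let $\phi$ be its one-step map on configurations, with a first bit that turns from $-1$ to $1$ on acceptance and then stays there. This map has a circuit of polynomial size. The long-run success fraction of type 1 is 1 if the machine accepts, and 0 otherwise.

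The fixed data of Steps 2–4 do not depend on $\phi$. Their masses can be taken rational. For the configurations, use rational points of facets and edges. For the triples $(z^r,m^r,i^r)$, use continuity of $p$.

The quantities $N_1$, $1/\mu$, $T$ and $N_2$ are polynomially bounded. All masses are exact, so $\eta'=0$, and by Lemma 6 it suffices to take $\eta=2^{-\mathrm{poly}}$. The function $p$ is fixed and semialgebraic over $\mathbb Q$. So the times $\tau$ and the requirements can be computed to polynomially many bits in polynomial time. Take clouds that are uniform on small rational boxes around the rounded marks. This is a polynomial-time reduction. ∎

### Proof of Proposition 1

A scaled polymatroid in the plane is a polygon with at most one side not parallel to an axis.

*Part (i).* If only the feeder branches, the constraint at the end of each path implies the other constraints on that path. So $\mathcal C$ is a product of simplices. Otherwise, the restriction to two children of a non-feeder node is (4), which has two sloped sides.

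*Part (ii).* If all stations are adjacent to the feeder, $\mathcal C$ is a box. Otherwise, restrict to a child 1 of the feeder and a child 2 of node 1. Unloaded subtrees carry no power. The equations become $V_1=V_2+R_2\Lambda_2/V_2$ and
$$R_1\Lambda_1=\varphi(V_2,\Lambda_2):=V_1(1-V_1)-R_1\Lambda_2-k_0(V_1-V_2)^2,\qquad k_0=\frac{R_1R_2+X_1X_2}{R_2^2+X_2^2}.$$
Whenever $V_2\ge\underline v$ and $\varphi\ge0$, we have $0.9\le V_2\le V_1\le1$ and $k_0(V_1-V_2)^2\le0.09$. Then
$$\frac{\partial\varphi}{\partial V_2}=(1-2V_1)\Big(1-\frac{V_1-V_2}{V_2}\Big)+\frac{2k_0(V_1-V_2)^2}{V_2}\le-0.8\cdot\tfrac89+0.2<0.$$
Also, $\varphi<0$ for $V_2>1$. So the restriction is $\{\Lambda\ge0:R_1\Lambda_1\le\varphi(\underline v,\Lambda_2)\}$. The bound is a decreasing, strictly concave quadratic in $\Lambda_2$ that is positive at 0. The restriction is therefore a convex capacity set and is not a polygon. ∎

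### Proof of Proposition 2

We first show that two-station networks are monotone. Let $0<Z\le\tilde Z$, with normals $q$ and $\tilde q$ as in (2), and suppose that $p_1<\tilde p_1$. Then $q_1>\tilde q_1$ and $\Lambda_1<\tilde\Lambda_1$. From $q\cdot(\tilde\Lambda-\Lambda)\le0$ we get $\tilde\Lambda_2<\Lambda_2$. Hence $\tilde p_2<p_2$ and $\tilde q_2>q_2$. So $(q-\tilde q)\cdot(\Lambda-\tilde\Lambda)<0$, which is impossible for normals of a convex set.

Thus (5) is cooperative. Its right side is continuous and piecewise smooth in $z$, hence locally Lipschitz on $(0,\infty)^4$. By Kamke's comparison theorem [22], its period map $\Psi$ preserves order.

Write the constraints (4) as $a\cdot\Lambda\le1$ and $a'\cdot\Lambda\le1$, and let $|z|=\sum_{i,j} z_{ij}$. Let $O$ be the set of positive states for which the rates $1/(a_i|z|)$ satisfy the second constraint and the rate limit strictly. On $O$, these are the optimal rates. The set $O$ is open and convex, and it is reached from any positive state by adding enough EVs at station 1. Put $W(z)=\sum_{i,j} a_i\bar B_jz_{ij}$. Define $O'$ and $W'$ symmetrically, using $a'$.

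Choose $x\in O$ with almost all type-2 EVs at station 2, and $x'\in O'$ with almost all of them at station 1. Then take $\bar B_1/\bar B_2$ small. The number
$$G=\frac{W'(x)\,W(x')}{W(x)\,W'(x')}$$
can be brought arbitrarily close to $a_1a_2'/(a_1'a_2)=(1+r_1/r_0)(1+r_2/r_0)$. So we may assume $G>e^{T/\bar D}$. From now on, keep $\bar B_1/\bar B_2$ fixed and let both means be small.

Define a reference path as follows. It jumps from $x$ into $O'$ by a batch arrival, moves linearly to $x'$ in time $T/4$, and rests there for time $T/4$. It then returns to $x$ through $O$ in the same way. Between jumps, define $\lambda$ so that this path solves (5). These rates are positive when the means $\bar B_j$ are small.

Let $e^{-t/\bar D}y(t)$ solve the linearization of (5) along the path. The jumps do not affect $y$. While the path $z$ is in $O'$,
$$\frac{d}{dt}\big(a_i'\bar B_jy_{ij}\big)=-\frac{y_{ij}}{|z|}+\frac{z_{ij}}{|z|}\sum_{k,l}\frac{y_{kl}}{|z|}.$$
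In the variables $a_i'\bar B_jy_{ij}$, this is the forward equation of a Markov chain. So $W'(y)$ is conserved and $y$ stays bounded.

During the rest at $x'$, the chain is irreducible and its equilibrium corresponds to $y\propto x'$. Its rates tend to infinity as the means $\bar B_j$ tend to 0. The first half-period therefore maps $y=x$ to $x'\,W'(x)/W'(x')+o(1)$. The second half-period is symmetric, so
$$D\Psi(x)\,x=e^{-T/\bar D}G\,x+o(1)>x.$$

Fix such means. Since $\Psi(x)=x$, for small $\varepsilon>0$ the points $x^\pm=(1\pm\varepsilon)x$ satisfy $\Psi(x^+)>x^+$ and $\Psi(x^-)<x^-$. These strict inequalities persist when the batch arrivals are replaced by short bursts at a finite rate.

Solutions of (5) are then bounded, and they are bounded away from zero. So the iterates of $x^+$ increase to a fixed point $z^+>x$, and those of $x^-$ decrease to a fixed point $z^-<x$. By order preservation, these fixed points attract the boxes $[x^+,\Psi(x^+)]$ and $[\Psi(x^-),x^-]$, respectively.

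Finally, by (5), a periodic solution delivers the energy $\bar B_j\int_0^T(\lambda_{ij}-z_{ij}/\bar D)\,dt$ per period to type $j$ at station $i$. This is strictly smaller for the solution through $z^+$. ∎
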